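\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{df}{Definition}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{cond}{Condition}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\E{{\mathbf E}}
\def\P{{\mathbf P}}
\def\Q{{\mathbf Q}}
\def\1{{\mathbf 1}}
\def\e{{\mathbf e}}
\def\L{{\mathcal L}}
\def\G{{\mathcal G}}
\def\eps{\varepsilon}
\let\phi=\varphi

\title{Recurrence in shape under local routing\\ for a critical storage model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Items arrive in independent Poisson streams at neighborhoods
$S_i\subset\{1,\dots,n\}$, and each is stored at a node of its neighborhood.
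A local policy chooses this node using only the current load differences inside
the neighborhood. Menshikov, Sisko and Vachkovskaia asked when such a policy can
make the shape of the load vector recurrent at critical arrival rates. Suppose
that the rates can be balanced on average; they then split the nodes into $r$
blocks. If no neighborhood has exactly two nodes, we prove that a recurrent local
policy exists if and only if the neighborhood graph is connected or $r\le3$. For
disconnected graphs the criterion holds with neighborhoods of any size. For
connected graphs it does not: in a class of bipartite models with neighborhoods
of size at most two, a recurrent local policy exists if and only if $n\le3$.
\end{abstract}

\section{Description of the model}

In allocation and growth models the total load tends to infinity, and one studies
the profile seen from its mean. We consider the storage model of Menshikov, Sisko
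and Vachkovskaia~\cite{MSV}. The nodes $1,\dots,n$ are covered by non-empty
neighborhoods $S_1,\dots,S_K$, which receive items in independent Poisson streams
of rates $\lambda_i>0$. We choose the unit of time so that $\sum_i\lambda_i=n$.
An item arriving at $S_i$ is stored forever at one of the nodes of $S_i$. Let
$X_j(t)$ be the load of node $j$. The \emph{shape} $\tilde X(t)$ is the vector
\[
\tilde X_j(t)=X_j(t)-\frac1n\sum_{k=1}^nX_k(t),\qquad j=1,\dots,n.
\]
Let $\G$ be the graph that joins two nodes when some neighborhood contains both.

\begin{df}
A routing policy is \emph{local} if, for each $i$, the probabilities with which
an item arriving at $S_i$ is sent to the nodes of $S_i$ are functions of the
current differences $X_j-X_k$, $j,k\in S_i$.
\end{df}

This is the class of local policies of~\cite{MSV}. Such a policy has neither
memory nor a clock, and it makes $\tilde X$ a Markov chain.

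It is shown in~\cite{MSV} that the shape is transient if the traffic cannot be
divided equally among the nodes. If $\G$ is connected and some equal division uses
every node of every neighborhood, then simple local policies make the shape
positive recurrent. In between lies the critical case: an equal division exists,
but each one leaves some routing option unused. Positive recurrence is then
impossible, and~\cite[Section~3]{MSV} asks for which parameters a (local) policy
can achieve recurrence. We study this question for local policies.

In the critical case the nodes fall into $r$ blocks, and traffic can be diverted
between blocks in one direction only. If nothing is diverted, the block loads
perform a centered random walk in dimension $r-1$. A diversion cannot be undone
by later routing, and the neighborhood that makes it may see only a small part of
the system. One might therefore expect the answer to be $r\le3$. We prove that
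this is correct for all disconnected models, and for a class of models with
two-node neighborhoods. But in a connected model without two-node neighborhoods,
\emph{a local policy achieves recurrence however large $r$ is}.

We know of no earlier published answer to the local question. MacPhee, Menshikov
and Vachkovskaia~\cite{MMV} prove recurrence in shape within clusters of a
supermarket model. Our blocks are known in heavy traffic theory as complete
resource pooling components~\cite{VM,CBL}. Recurrence of critical Jackson
networks, where the routing is fixed, is studied by Popov~\cite{Pop}. Peres,
Popov and Sousi~\cite{PPS} make a walk recurrent in any dimension by choosing its
covariance as a function of the whole position. We use instead a drift inversely
proportional to the distance, as in Lamperti's problem (see~\cite{MPW}). The
difficulty is that this drift must be one-sided and must be assembled from local
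decisions.

Section~\ref{notation} defines the blocks, and Section~\ref{results} states the
results. Section~\ref{prelim} lists the known facts that we use. The recurrent
policy is constructed in Section~\ref{s:pos}. Disconnected models are treated in
Section~\ref{s:disc}, and models with two-node neighborhoods in
Section~\ref{s:pairs}.

\section{Notations and definitions}
\label{notation}

We write $|\cdot|$ for the Euclidean norm, $\e_k$ for coordinate vectors and $\L$
for the generator. The positive constants $c,C$ may change from line to line.

An equal division of the traffic is a solution of
\begin{equation}
\label{lin}
\alpha_{ij}\ge0\quad(j\in S_i),\qquad
\sum_{j\in S_i}\alpha_{ij}=\lambda_i,\qquad
\sum_{i:\,j\in S_i}\alpha_{ij}=1 .
\end{equation}
When \eqref{lin} is solvable, we fix a solution $\alpha$ whose support contains
the support of every other solution. It is obtained by averaging finitely many
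solutions.

\begin{df}
A node $j\in S_i$ is \emph{free} for $S_i$ if $\alpha_{ij}>0$. Join two nodes if
they are free for a common neighborhood. The connected components of the
resulting graph are the \emph{blocks}, and $r$ is their number. The block that
contains the free nodes of $S_i$ is the \emph{home} of $S_i$.
\end{df}

The blocks can be found by linear programming. By \eqref{lin}, the neighborhoods
with home $B$ have total rate $|B|$. Draw an arrow $B\to B'$ if some neighborhood
with home $B$ contains a node of $B'$ that is not free for it. The following fact
is standard (cf.~\cite{VM,CBL}).

\begin{lm}
\label{acyclic}
The arrows form no loop and no directed cycle.
\end{lm}

\begin{proof}
Suppose that they do. For each arrow of the cycle, move the same small rate from a
free node of the corresponding neighborhood to its non-free node. The total rate
of each block is unchanged. Since blocks are connected, small transfers between
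free nodes restore the rate $1$ at every node. This gives a solution of
\eqref{lin} with larger support, a contradiction.
\end{proof}

A neighborhood with two nodes is a \emph{two-way pair} if both are free, and a
\emph{one-way pair} otherwise.

\begin{cond}
\label{cond}
The graph $\G$ is connected, and remains so when the one-way pairs are removed
from the list of neighborhoods.
\end{cond}

\begin{ex}
Let $n\ge3$, $S_i=\{i,i+1,i+2\}\cap\{1,\dots,n\}$ and $\lambda_i=1$ for
$i=1,\dots,n$. The only solution of \eqref{lin} sends all the traffic of $S_i$ to
node $i$. Thus $r=n$, and Condition~\ref{cond} holds.
\end{ex}

\begin{df}
In a \emph{source--sink model} the nodes are divided into sources and sinks so
that:
\begin{itemize}
\item each neighborhood is a single node, or consists of a source and a sink;
\item each sink is by itself a neighborhood of rate $1$;
\item the neighborhoods containing any given source have total rate $1$.
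\end{itemize}
\end{df}

In such a model the only solution of \eqref{lin} sends the traffic of each pair to
its source. So $r=n$ and all pairs are one-way. Every bipartite graph occurs as
the graph $\G$ of a source--sink model.

As in~\cite{MSV}, a policy is \emph{recurrent} if the shape returns to $0$ almost
surely from every initial shape. It is \emph{transient} if the shape, started at
$0$, has positive probability never to return there.

\section{Recurrence/transience classification for local policies}
\label{results}

\begin{theo}
\label{t:pos}
Suppose that \eqref{lin} has a solution and Condition~\ref{cond} holds. Then there
exists a recurrent local policy.
\end{theo}

The next theorem places no restriction on the sizes of the neighborhoods.

\begin{theo}
\label{t:disc}
Suppose that \eqref{lin} has a solution.
\begin{itemize}
\item[(i)] If $r\le3$, there exists a recurrent local policy.
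\item[(ii)] If $r\ge4$ and $\G$ is disconnected, every local policy is transient.
\end{itemize}
\end{theo}

When \eqref{lin} has no solution, no policy is
recurrent~\cite[Theorem~3.2]{MSV}. So we obtain the following classification.

\begin{cor}
\label{c:class}
Suppose that no neighborhood has exactly two nodes. A recurrent local policy
exists if and only if \eqref{lin} has a solution and either $\G$ is connected or
$r\le3$.
\end{cor}

The restriction on two-node neighborhoods cannot be dropped.

\begin{theo}
\label{t:pairs}
A source--sink model has a recurrent local policy if and only if $n\le3$. For
$n\ge4$ every local policy is transient.
\end{theo}

Note that this theorem covers all local policies, with no monotonicity or
regularity assumption.

For $J\subset\{1,\dots,K\}$ let $n_J=|\bigcup_{i\in J}S_i|$. The conditions
of~\cite[Remark~2.1]{MSV} are inequalities between the traffic shares
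$\lambda_i/n$ and the node shares $n_J/n$. The local question has no answer of
this form.

\begin{cor}
The numbers $\lambda_i/n$ and $n_J/n$ do not determine whether a recurrent local
policy exists, even among connected models with the same number of blocks.
\end{cor}

Indeed, take $\{1,4\}$, $\{2,4\}$, $\{3,4\}$, $\{4\}$ with equal rates. By
Theorem~\ref{t:pairs} every local policy is transient. Now replace each node by
two copies, both belonging to the same neighborhoods. The shares are unchanged and
$r$ is still $4$, but Theorem~\ref{t:pos} applies.

We do not settle the connected models with $r\ge4$ that violate
Condition~\ref{cond} and are not source--sink models. An example is the directed
path $S_i=\{i,i+1\}\cap\{1,\dots,n\}$ with equal rates and $n\ge4$.

\section{Proofs}

The policy of Theorem~\ref{t:pos} is built around a self-similar curve that leads
to the origin. We first find local one-sided drifts for which this curve attracts
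nearby trajectories. Each drift is then switched off, except when the loads of
three nodes of its neighborhood look as they do near the curve, or near a much
thinner ramp leading onto it. This produces a trap that is far easier to enter
than to leave, in the sense of Freidlin and Wentzell~\cite{FW}. A pair sees only
one difference and cannot switch its drift off in this way. In a source--sink
model, a drift strong enough to bring a large difference down also prevents it
from becoming large, and this leads to Theorem~\ref{t:pairs}.

\subsection{Preliminaries}
\label{prelim}

We use four known facts.

\medskip\noindent
{\bf (P1)} \cite[Theorem~3.1]{MSV}. If $\G$ is connected and \eqref{lin} has a
strictly positive solution, there is a local policy under which every node always
has a positive arrival rate and the shape is positive recurrent.

\medskip\noindent
{\bf (P2)} \cite[Lemma~2.1]{vdG}. If a martingale $M$ starts at $0$, has jumps at
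most $b$ in absolute value, and satisfies $\langle M\rangle_S\le\sigma^2$, then
\[
\P\Bigl(\sup_{s\le S}|M_s|\ge a\Bigr)\le2\exp\Bigl(-\frac{a^2}{2\sigma^2+2ab}\Bigr).
\]

\noindent
{\bf (P3)} Let $\P,\Q$ be laws of a multivariate counting process with the same
initial state and with predictable rates $\rho_j,\rho_j'\in[\frac12,\frac32]$. Let
$\tau$ be a bounded stopping time such that
$\int_0^\tau\sum_j(\rho_j-\rho_j')^2dt\le H$ on every path. If an event $E$ is
determined by time $\tau$ and $\Q(E)\ge\frac12$, then $\P(E)\ge\frac14e^{-4H}$.

Indeed, by Girsanov's formula the relative entropy of $\Q$ with respect to $\P$ up
to time $\tau$ is at most $2H$, and the entropy inequality gives
$\Q(E)\log(1/\P(E))\le2H+\log2$.

\medskip\noindent
{\bf (P4)} (Fisher and Fuller~\cite{FF}.) If all leading principal minors of a real
square matrix $M$ are non-zero, there is a real diagonal matrix $\Delta$ such that
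all eigenvalues of $M\Delta$ are real and negative.

\subsection{Proof of Theorem~\ref{t:pos}}
\label{s:pos}

Call a neighborhood \emph{large} if it has at least three nodes. If there is none,
Condition~\ref{cond} gives $r=1$, and (P1) applies by Lemma~\ref{acyclic}. So
assume that there is one.

Consider the graph on $\{1,\dots,n\}$ generated by the large neighborhoods. Choose
a minimal set of two-way pairs that makes it connected, and call these pairs
\emph{ties}. The components of the graph formed by the ties alone are the
\emph{clusters}; they may be single nodes. By minimality, distinct nodes of a large
neighborhood lie in distinct clusters.

In each large neighborhood choose a free node $p$, and consider the arcs from $p$
to its other nodes. These arcs connect all the clusters. Select among them arcs
$(p_k,q_k)$, $k=1,\dots,d$, forming a spanning tree on the clusters. There are at
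least three clusters, so $d\ge2$. Number the arcs so that each $k\ge2$ shares a
cluster with an earlier arc $k^-$. For each arc choose a third node $o_k$ of its
neighborhood.

Let $g_k(x)=\langle b_k,x\rangle$ be the mean load of the cluster of $p_k$ minus
the mean load of the cluster of $q_k$. The vectors $b_k\in\R^n$ are linearly
independent, constant on clusters, and have zero sum. Hence
$\Gamma_{kl}=\langle b_k,b_l\rangle$ is a positive definite matrix, and
$\Gamma_{kk^-}\ne0$. Let $D(x)$ be the distance from $x$ to the vectors that are
constant on clusters. The norm of the shape of $x$ is comparable to $|g(x)|+D(x)$.

We start from the routing rates $\alpha_{ij}$ and modify them as follows.
\begin{itemize}
\item Each tie diverts traffic at rate $a$ from its more loaded node to its less
loaded node, and diverts nothing when the loads are equal.
\item The neighborhood of arc $k$ diverts traffic from $p_k$ to $q_k$ at a rate
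$\phi_k(x)\in[0,a']$, where $\phi_k(x)=0$ unless $x_{p_k}>x_{q_k}$.
\end{itemize}
Here $a$ is the smallest positive $\alpha_{ij}$ divided by $4n$, and $a'\le a$ is
fixed in Lemma~\ref{apriori}. We call such policies \emph{admissible}. Under them
every node has arrival rate in $[\frac34,\frac54]$, so the shape is irreducible.
The ties do not affect the drift of $g$, which is
\begin{equation}
\label{drift}
\L g=-\Gamma\phi .
\end{equation}
This leads us to the differential equation
\begin{equation}
\label{ode}
\dot g=-\Gamma u(g),\qquad u(g)=\bigl(u_1(g_1),\dots,u_d(g_d)\bigr),\qquad
g\in(0,\infty)^d .
\end{equation}
We need all coordinates to reach $0$ together, and in a stable way, although $u_k$
sees only $g_k$. We achieve this by a periodic modulation. The idea that
periodically varying gains can stabilize a decentralized system goes back to
Anderson and Moore~\cite{AM}.

\begin{lm}
\label{funnel}
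There is $v\in(0,\infty)^d$ with the following property. For every $\delta'>0$
there exist $\theta\in(0,1)$, smooth positive functions $u_k$ on $(0,\infty)$ with
$u_k(\theta s)=\theta^{-1}u_k(s)$, and a smooth curve $\gamma:\R\to(0,\infty)^d$
such that:
\begin{itemize}
\item[(a)] $\gamma$ is a time-changed solution of \eqref{ode}, and
$\gamma(t+1)=\theta\gamma(t)$. The vector $-\gamma'(t)$ has positive coordinates
and makes an angle less than $\delta'$ with $v$.
\item[(b)] Let $\Pi=\{g:g_1=\gamma_1(0)\}$. For $g\in\Pi$ near $\gamma(0)$, follow
\eqref{ode} until it meets $\theta\Pi$ and divide the result by $\theta$. This map
fixes $\gamma(0)$, and its derivative there has spectral radius less than $1$.
\end{itemize}
\end{lm}

\begin{proof}
A minimizer of $w^T\Gamma w$ on the unit simplex satisfies $\Gamma w>0$. So the
open cone $O=\{w:w>0,\ \Gamma w>0\}$ is non-empty. Along a curve $w(t)$ in $O$
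consider the linear equation
\begin{equation}
\label{var}
\xi'=\sum_kw_k'\,B_k(w)\,\xi,\qquad B_k(w)=\frac{\e_k\e_k^T\Gamma}{(\Gamma w)_k}.
\end{equation}
Its solution operator does not depend on the parametrization of the curve, and
$\xi=w$ is a solution. A closed loop based at $w_0$ therefore induces a linear map
of $\R^d/\R w_0$. We first find small loops for which this map has spectral radius
less than $1$.

Put $s_k=1/(\Gamma w_0)_k$. For the rectangle at $w_0$ with successive sides
$t_1\e_k$, $t_2\e_l$, $-t_1\e_k$, $-t_2\e_l$, where $t_1,t_2=O(\sqrt\eta)$, a
second-order expansion gives the solution operator $I+t_1t_2F_{kl}+O(\eta^{3/2})$.
Here
\[
F_{kl}=\partial_kB_l-\partial_lB_k+B_lB_k-B_kB_l
=\Gamma_{kl}\,(s_k\e_k+s_l\e_l)(s_k\e_k-s_l\e_l)^T\Gamma ,
\]
because $\partial_kB_l=-\Gamma_{kl}s_l^2\e_l\e_l^T\Gamma$ and
$B_lB_k=\Gamma_{kl}s_ks_l\e_l\e_k^T\Gamma$.

For $k=2,\dots,d$ let $f_k^\pm=s_k\e_k\pm s_{k^-}\e_{k^-}$. The forms
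$\xi\mapsto(f_k^-)^T\Gamma\xi$ are independent and vanish at $w_0$, so they are
coordinates on $\R^d/\R w_0$. Given a diagonal matrix $\Delta$, traverse one
rectangle for each pair $(k,k^-)$, with $t_1t_2=\eta\Delta_{kk}/\Gamma_{kk^-}$. In
these coordinates the induced map is
\begin{equation}
\label{mono}
I+\eta M\Delta+O(\eta^{3/2}),\qquad M_{kl}=(f_k^-)^T\Gamma f_l^+,\quad 2\le k,l\le d.
\end{equation}
The leading principal minors of $M$ are polynomials in $s$. None vanishes
identically: if $s_k=t^k$ and $t\to\infty$, then $M_{kl}/(s_ks_l)\to\Gamma_{kl}$,
and $\Gamma$ is positive definite. As $w_0$ ranges over $O$, the vector $s$ ranges
over an open set. So we can fix $w_0$ at which all these minors are non-zero. Put
$v=\Gamma w_0$ and choose $\Delta$ by (P4). Then \eqref{mono} has spectral radius
less than $1$ for all small $\eta>0$.

Take $\eta$ so small that the loop lies in $O$ and its image under $\Gamma$ stays
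within angle $\delta'$ of $v$. Parametrize it as a smooth $1$-periodic function
$w^\circ$ with $w^\circ(0)=w_0$, stopping at the corners. Set
\[
w(t)=\theta^{-t}w^\circ(t),\qquad
\gamma(t)=\int_t^\infty\theta^{s}\,\Gamma w^\circ(s)\,ds .
\]
Each $\gamma_k$ is a decreasing diffeomorphism of $\R$ onto $(0,\infty)$. Define
$u_k$ by $u_k(\gamma_k(t))=w_k(t)$. The scaling relations are immediate, and
$\gamma'=-\theta^{2t}\Gamma u(\gamma)$. This proves (a).

Differentiating the definition of $u_k$ gives
$-\theta^{2t}u_k'(\gamma_k)=w_k'/(\Gamma w)_k$. Hence the linearization of
\eqref{ode} along $\gamma$, for a perturbation written as $\Gamma\xi$, is
\eqref{var}. The tangents to $\gamma$ at $t=0$ and $t=1$ are both parallel to $v$.
So the derivative in (b) is conjugate to $\theta^{-1}$ times the map of
$\R^d/\R w_0$ induced by \eqref{var} along $w(t)$, $0\le t\le1$. As
$\theta\uparrow1$ this converges to \eqref{mono}, and (b) holds for $\theta$ close
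to $1$.
\end{proof}

Fix this $v$. The mean load of the cluster of $o_k$ minus that of the cluster of
$q_k$ is a linear form $z_k(g)$. It is not proportional to $g_k$, since
$p_k,q_k,o_k$ lie in three different clusters. Define
\[
c_k=z_k(v)/v_k,\qquad h_k(g)=z_k(g)-c_kg_k,\qquad P_k(g)=\bigl(g_k,h_k(g)\bigr).
\]
Then $h_k(v)=0$, and $P_k:\R^d\to\R^2$ is onto. The neighborhood of arc $k$ can
observe
\begin{equation}
\label{view}
V_k(x)=\bigl(x_{p_k}-x_{q_k},\ x_{o_k}-x_{q_k}-c_k(x_{p_k}-x_{q_k})\bigr)
=P_k\bigl(g(x)\bigr)+O\bigl(D(x)\bigr).
\end{equation}
We write $g(t)$ and $D(t)$ for $g(X(t))$ and $D(X(t))$.

\begin{lm}
\label{apriori}
There exist $a'>0$ and $\delta>0$ such that the following holds uniformly over
admissible policies.
\begin{itemize}
\item[(a)] If $D(0)\le\sqrt R$, the probability that $D$ exceeds $2\sqrt R$ before
time $R^3$ tends to $0$ as $R\to\infty$. This remains true if the diversions along
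the arcs are replaced by any predictable changes of the node rates bounded by $a'$.
\item[(b)] If $R$ is large and $|\tilde X(0)|\le R$, there is a non-random
$t_0\in[R^2,2R^2]$ such that $\E|\tilde X(t_0)|^2\le(2n+1)R^2$ and, with probability
at least $\frac12$,
\begin{equation}
\label{generic}
D(t_0)\le\sqrt R,\qquad
\frac{g(t_0)}R\in\mathcal K:=\bigl\{g:|g|\le1/\delta,\ \min_k|h_k(g)|\ge\delta\bigr\}.
\end{equation}
\end{itemize}
\end{lm}

\begin{proof}
The ties contribute $-2a\sum_{\text{ties }\{p,q\}}|x_p-x_q|\le-cD$ to $\L D^2$. The
remaining terms are at most $Ca'D+C$. So for small $a'$ the drift of $D$ is at most
a negative constant when $D$ is large. Jumps and rates are bounded, so for a small
$\mu>0$,
\[
\L e^{\mu D}\le-ce^{\mu D}+C .
\]
By optional stopping, the probability in (a) is at most
$(e^{\mu\sqrt R}+CR^3)e^{-2\mu\sqrt R}$. In the setting of (b), the same inequality
gives $\E e^{\mu D(t)}\le C$ for all $t\ge R^2$.

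All diversions go from a higher load to a lower one. Hence $\L|\tilde X|^2\le n$ and
$\E|\tilde X(t)|^2\le R^2+nt$. Since $\Gamma$ is invertible and $\phi\ge0$, it
follows from \eqref{drift} that
\begin{equation}
\label{fuel}
\E\int_0^{2R^2}\sum_k\phi_k\,dt\le CR .
\end{equation}
Let $f$ be the convex function with $f(0)=f'(0)=0$ and
$f''=\1_{[-2\delta R,2\delta R]}$, so that $|f'|\le2\delta R$. The quantity $h_k(g)$
is a non-zero linear form in the loads, and all node rates are at least $\frac34$.
So for large $R$,
\[
\L f(h_k)\ge c\,\1\{|h_k|\le\delta R\}-C\delta R\sum_l\phi_l .
\]
By Dynkin's formula and \eqref{fuel}, the expected time spent in
$\{|h_k|\le\delta R\}$ before $2R^2$ is at most $C\delta R^2$. Also
$\P(|g(t)|>R/\delta)\le C\delta^2$ for $t\le2R^2$. Choosing $\delta$ small and
averaging over $t\in[R^2,2R^2]$, we obtain (b).
\end{proof}

\medskip\noindent
{\it Proof of Theorem~\ref{t:pos}.}
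Let $W=\{(s,t)\in\R^2:|t|\le\delta^2s/2\}$. For $B\subset\R^2$ write
$B^*=\bigcup_{m\in\Z}\theta^mB$.

\smallskip
\emph{Step 1: a path to a point near the curve.}
Choose $\omega\in(-\infty,0)^d$ with all $h_k(\omega)\ne0$. Then choose
$\delta_1\in(0,\delta^2/4]$ with $\delta_1|\omega_k|<|h_k(\omega)|$ for all $k$. Since
$h_k(v)=0$, we can apply Lemma~\ref{funnel} with $\delta'$ so small that
$|h_k(\gamma')|\le\delta_1|\gamma_k'|$. Then
$h_k(\gamma(t))=\zeta_k(\gamma_k(t))$ for a $\delta_1$-Lipschitz function $\zeta_k$
on $\R$ that vanishes on $(-\infty,0]$. In particular, $P_k(\gamma(t))$ lies in the
interior of $W$.

By Lemma~\ref{funnel}(b), the return map is a strict contraction near $\gamma(0)$ in
a suitable norm. Put $y=\gamma(0)+\sigma\omega$, with $\sigma>0$ so small that the
solution of \eqref{ode} from $y$ has two properties. Its successive intersections
with $\theta^m\Pi$, divided by $\theta^m$, converge to $\gamma(0)$. Its image under
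each $P_k$ stays in the interior of $W$.

The curve $\gamma(t)+\sigma\omega$, $0\le t\le\infty$, has finite length and joins $y$
to $\sigma\omega$. Parametrize it backwards as a Lipschitz path $\psi:[1,2]\to\R^d$
ending at $y$. Along this path
\begin{equation}
\label{avoid}
|h_k(\psi)-\zeta_k(\psi_k)|\ge\sigma\bigl(|h_k(\omega)|-\delta_1|\omega_k|\bigr)>0 .
\end{equation}
So $P_k(\psi)$ stays away from the graph of $\zeta_k$, which contains $0$ and
$P_k(\gamma(\R))$.

\smallskip
\emph{Step 2: the trap.}
Take a small closed ball of $\Pi$ around $\gamma(0)$ in the contracting norm. Let $U$
be the set swept out by this ball when \eqref{ode} is run for a short time forwards
and backwards. Solutions starting in $U$ reach $\theta\Pi$ in bounded time, and do so
in a compact subset of the interior of $\theta U$. Hence there are $b>0$ and a compact
set $T\subset(0,\infty)^d$ such that the $b$-neighborhood of each of these pieces of
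trajectory lies in $T$, and the $b$-ball around its endpoint lies in $\theta U$.

The set $T$ can be taken in an arbitrarily small neighborhood of $\gamma([0,1])$. By
\eqref{avoid} we can therefore arrange that $P_k(T)\subset W$ and that $P_k(T)^*$ is
at a positive distance from $P_k(\psi([1,2]))$, for all $k$.

\smallskip
\emph{Step 3: the ramp and the policy.}
The solution from $y$ reaches the interior of $\theta^mU$ for some $m\ge1$. Let $Y$ be
this compact piece of trajectory, and let $Y_\eps$ be its closed $\eps$-neighborhood.
Put
\[
\mathcal A_k=P_k(T\cup Y_\eps)^* .
\]
For small $\eps$ we have $\mathcal A_k\subset W\setminus\{0\}$. Given $A>1$, define
\begin{equation}
\label{policy}
\phi_k(x)=
\begin{cases}
\min\{a',\,A\,u_k(x_{p_k}-x_{q_k})\}&\text{if }V_k(x)\in\mathcal A_k,\\
0&\text{otherwise.}
\end{cases}
\end{equation}
This is a local admissible policy. We shall show that it is recurrent when $\eps$ is
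small and $A$ is then large.

The set $\bigcup_kP_k^{-1}\bigl(P_k(Y)^*\bigr)$ has Lebesgue measure zero, because each
$P_k$ is onto and $Y$ is a smooth curve. Replace $\psi(s)$ by $\psi(s)+(s-1)(2-s)z$ with
a small $z\in\R^d$. By Fubini's theorem we can choose $z$ so that the new path spends
zero time in that set, while $P_k(\psi)$ remains at a positive distance from $P_k(T)^*$
and from $0$.

For $g\in\mathcal K$, extend $\psi$ to a path $\psi^g:[0,2]\to\R^d$ from $g$ to $y$. On
$[0,1]$ it moves in the direction $-v$ until all coordinates are at most $-1$, and then
goes straight to $\sigma\omega$. On the first segment $|h_k|\ge\delta$ and
$g_k\le1/\delta$. On the second, $g_k$ is negative and bounded away from $0$. So on
$[0,1]$ the path $P_k(\psi^g)$ stays uniformly away from $W$. The paths $\psi^g$ can be
taken uniformly bounded and uniformly Lipschitz.

Let $I_\eps$ be the set of $s\in[0,2]$ such that $P_k(\psi^g(s))$ is within distance
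$\eps$ of $\mathcal A_k$ for some $k$. For small $\eps$ it is contained in $[1,2]$ and
does not depend on $g$. Only finitely many of the scaled copies in $\mathcal A_k$ come
near a given non-zero point, so almost every $s$ lies outside $I_\eps$ once $\eps$ is
small. Thus its Lebesgue measure satisfies
\begin{equation}
\label{null}
|I_\eps|\to0\qquad\text{as }\eps\to0 .
\end{equation}

\emph{Step 4: following the differential equation.}
Let $R\in\theta^{\Z}$ be large. In this step and the next, the process is stopped when
$D$ exceeds $2\sqrt R$. Let $R'=\theta^mR$, with $m\ge0$ fixed as $R\to\infty$. Counting
time from any stopping time, put
\[
G(s)=g(sR'^2/A)/R' .
\]
The martingale part of each coordinate of $G$ has jumps $O(1/R')$ and predictable
quadratic variation at most $Cs/A$.

Suppose that $G$ is inside $T\cup Y_\eps$, at a fixed positive distance from the
complement. Since $P_k$ is onto and $\theta\mathcal A_k=\mathcal A_k$, it follows from
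\eqref{view} that all $V_k(X)\in\mathcal A_k$ for large $R$. By \eqref{drift} and the
scaling of $u_k$, the drift of $G$ is then $-\Gamma u(G)+o(1)$. Gronwall's inequality
and (P2) now give two statements, valid for $R$ large depending on $\eps,A,m$.

\begin{itemize}
\item[(T)] There is $\beta>0$, \emph{independent of $\eps$ and $A$}, with the following
property. If $G(0)\in U$, the probability that $G$ deviates by $b/2$ from the
corresponding piece of trajectory of Step~2 is at most $2de^{-\beta A}$. If it does not
deviate and is not stopped, it ends in $\theta U$. We call this a \emph{round}. The next
round starts with $\theta R'$ in place of $R'$.
\item[(R)] Given $\eps$, there is $\eps'>0$ such that the following holds for all large
$A$. If $|G(0)-y|\le\eps'$, then with probability at least $\frac12$ the process either
is stopped, or follows the ramp within distance $\eps/2$ and ends in a scaled copy
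of~$U$.
\end{itemize}

\emph{Step 5: reaching the ramp.}
Take $R'=R$, and suppose that $G(0)=g\in\mathcal K$ and $D\le\sqrt R$. For $\kappa>0$,
let $E$ be the event that the process is not stopped and
\[
|G(s)-\psi^g(\kappa s)|\le\eps'\qquad\text{for all }s\le2/\kappa .
\]
We may decrease $\eps'$ so that, for large $R$, this inequality forces $V_k(X)/R$ to be
within $\eps$ of $P_k(\psi^g(\kappa s))$.

Define a law $\Q$ as follows. Keep the ties, remove the diversions along the arcs, and
add to the vector of node rates the deterministic term
\[
\frac{A\kappa}R\sum_k\bigl(\Gamma^{-1}(\psi^g)'(\kappa s)\bigr)_k\,b_k .
\]
This is only a change of measure and need not be a routing policy. Under $\Q$ the
difference $G(s)-\psi^g(\kappa s)$ is a martingale. By (P2) and Lemma~\ref{apriori}(a),
$\Q(E)\ge\frac12$ if $A$ and then $R$ are large.

Until $E$ fails, the rates \eqref{policy} vanish unless $\kappa s\in I_\eps$. When they
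do not vanish they are at most $CA/R$, because $\mathcal A_k\subset W$ and $P_k(\psi)$
is bounded away from $0$. So (P3) applies with
\[
H=C\,\frac{A^2}{R^2}\cdot\frac{R^2}{A}\int_0^{2/\kappa}
\bigl(\kappa^2+\1\{\kappa s\in I_\eps\}\bigr)\,ds
=CA\Bigl(2\kappa+\frac{|I_\eps|}\kappa\Bigr),
\]
where $C$ does not depend on $\kappa,\eps,A$. Choose $\kappa$, and then $\eps$ by
\eqref{null}, so that $4H\le\beta A/2$. We obtain
\begin{equation}
\label{entry}
\P(E)\ge\tfrac14e^{-\beta A/2}.
\end{equation}

\emph{Step 6: recurrence.}
Let $N=\lfloor e^{3\beta A/4}\rfloor$. Start from a shape $x$ of large norm, and choose
$R\in\theta^\Z$ with $\theta R<|x|\le R$. Consider the following attempt:
\eqref{generic} holds at time $t_0$, then $E$ occurs, then the process follows the ramp,
and then it completes $N$ rounds, with $D\le2\sqrt R$ at all times after $t_0$. Let
$\tau$ be the time at which the attempt first fails or is completed. For large $R$ we
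have $\tau\le R^3$. By Lemma~\ref{apriori}, \eqref{entry}, (R) and (T), the attempt is
completed with probability at least
\[
\tfrac1{16}e^{-\beta A/2}\bigl(1-2dNe^{-\beta A}\bigr)-o(1)\ge\tfrac1{32}e^{-\beta A/2},
\]
if $A$ and then $R$ are large.

If the attempt fails after $t_0$, then $|\tilde X(\tau)|\le CR$. If it is completed,
then $|\tilde X(\tau)|\le C\theta^NR$. For failure at $t_0$ we have the second moment
bound of Lemma~\ref{apriori}(b). These constants do not depend on $A$. Therefore
\[
\E\log^+|\tilde X(\tau)|\le\log|x|+C-\tfrac1{32}e^{-\beta A/2}N\log(1/\theta).
\]
Fix $A$ so large that the right-hand side is at most $\log|x|-1$. This inequality holds
for every $x$ outside a finite set of shapes. Repeating the attempt and applying
Foster's criterion to the chain observed at the ends of the attempts, we see that this
finite set is reached almost surely from every shape. Since the shape is irreducible, it
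is recurrent. \qed

\subsection{Proof of Theorem~\ref{t:disc}}
\label{s:disc}

Suppose that the nodes are divided into $\nu$ groups of sizes $n_1,\dots,n_\nu$ that
evolve independently, group $l$ receiving items at total rate $n_l$. Start from zero
loads. Let $\pi_l(h)$ be the probability that all nodes of group $l$ have load $h$ after
its first $n_lh$ arrivals. The jump chain of each group is independent of its Poisson
clock. So the expected total time spent by the shape at $0$ equals
\begin{equation}
\label{green}
\sum_{h\ge0}\prod_l\pi_l(h)\int_0^\infty\prod_l\frac{e^{-n_lt}(n_lt)^{n_lh}}{(n_lh)!}\,dt
\ \asymp\ \sum_{h\ge0}(1+h)^{-(\nu-1)/2}\prod_l\pi_l(h),
\end{equation}
by Stirling's formula.

For part (i), restrict each neighborhood to its free nodes and use the policy of (P1) in
each block. The blocks evolve independently, and the shape is irreducible. Each $\pi_l$
is a renewal sequence with finite mean and $\pi_l(1)>0$, so it has a positive limit. With
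$\nu=r\le3$ the series \eqref{green} diverges, and (i) follows.

For part (ii) we need a standard estimate for walks in wedges (cf.~\cite{MPW}). We
include its proof.

\begin{lm}
\label{wedge}
Let $Z$ be a centered random walk in $\R^2$, started at $0$, with bounded steps and
non-degenerate covariance. There is $\chi<\frac12$ such that $Z(1),\dots,Z(m)$ all avoid
$(-\infty,0]^2$ with probability at least $cm^{-\chi}$.
\end{lm}

\begin{proof}
After a linear map the covariance is the identity, and the set to be avoided is
$\{|\vartheta|\ge\vartheta_0\}\cup\{0\}$ in polar coordinates $(\rho,\vartheta)$, where
$\pi/2<\vartheta_0<\pi$. Choose $\vartheta_1<\vartheta_0$ and $b<1$ with
$b\vartheta_1>\pi/2$. Put
\[
f=\rho^b\cos(b\vartheta)+\rho^{b/2}-M\qquad\text{for }|\vartheta|<\vartheta_0 .
\]
For large $M$, the inequality $f>0$ forces $|\vartheta|<\vartheta_1$ and $\rho$ to be
large. The first term of $f$ is harmonic, so at such points the mean increment of $f$ is
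$\frac{b^2}8\rho^{b/2-2}+O(\rho^{b-3})>0$. Hence $f^+(Z)$ is a submartingale, where $f^+$
is extended by zero.

By repeating a step with $|\vartheta|<\pi/2$, the walk reaches a point $z$ with $f(z)>0$
with positive probability and without meeting the forbidden set. Let $p_m$ be the
probability of avoiding this set for $m$ steps from $z$. Optional stopping and H\"older's
inequality give $f(z)\le C_qm^{b/2}p_m^{1-1/q}$ for every $q>1$. Take $q$ large.
\end{proof}

Now fix a local policy, and let the groups be the $\nu\ge2$ components of $\G$. By
locality they evolve independently. Let $\mathcal H$ be the set of $h$ such that, for
every $l$, all nodes of component $l$ have load $h$ after its first $n_lh$ arrivals. This
is a renewal set, and $\P(h\in\mathcal H)=\prod_l\pi_l(h)$.

For a block $B$ in component $l$, let $Z_B(h)+|B|h$ be the number of these $n_lh$
arrivals that occur at neighborhoods with home $B$. Then $Z$ is a centered random walk
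with bounded steps. It lives in the space of vectors with zero sum over each component,
which has dimension $r-\nu$, and its covariance there is non-degenerate.

By Lemma~\ref{acyclic}, the set of weights $(\ell_B)$ that increase strictly along all
arrows is open and non-empty. Storing an item outside the home of its neighborhood
increases the weighted sum of the block loads. For such weights, therefore,
\begin{equation}
\label{order}
h\in\mathcal H\quad\Longrightarrow\quad\sum_B\ell_BZ_B(h)\le0 .
\end{equation}
(The same argument shows that $\mathcal H$ indexes a monotone subsequence of $Z$; such
subsequences are studied in~\cite{ABP}.)

Let $h_1$ be the first positive element of $\mathcal H$. If $r-\nu\ge1$, choose weights
for which the walk in \eqref{order} is non-zero. The classical bound for a centered walk
to stay positive gives $\P(h_1>m)\ge cm^{-1/2}$. If $r-\nu\ge2$, choose two sets of weights
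that give independent linear forms. Lemma~\ref{wedge} then gives
$\P(h_1>m)\ge cm^{-\chi}$. By the renewal property,
\[
\sum_{h\le m}\P(h\in\mathcal H)\le\frac1{\P(h_1>m)} .
\]
Summing over dyadic intervals, we find that \eqref{green} converges if $\nu=2$ and
$r-\nu\ge2$, or if $\nu=3$ and $r-\nu\ge1$. It always converges if $\nu\ge4$. These cases
cover all $r\ge4$, so the policy is transient. \qed

\subsection{Proof of Theorem~\ref{t:pairs}}
\label{s:pairs}

Since $r=n$, Theorem~\ref{t:disc} covers the case $n\le3$, and also the case in which
there are no pairs. So let $n\ge4$, suppose that there are $k\ge1$ pairs, and fix a local
policy.

For a pair $e$ with source $p$ and sink $q$, put $g_e=X_p-X_q$. The pair sends items to
its sink at some rate $u_e(g_e)\in[0,1]$. The other pairs can only lower the rate of $p$
and raise the rate of $q$. Hence
\begin{equation}
\label{rates}
\text{$g_e$ jumps up at rate $\le1-u_e(g_e)$ and down at rate $\ge1+u_e(g_e)$.}
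\end{equation}
Let $\sigma_R=\inf\{t:|\tilde X(t)|\ge R\}$. For integers $a\ge1$ define
\[
V_e(a)=\sum_{b=1}^au_e(b),\qquad s_e(a)=\sum_{a'=0}^{a-1}\prod_{b=1}^{a'}\bigl(1+u_e(b)\bigr),
\]
and put $s_e(a)=0$ for $a\le0$.

\begin{lm}
\label{local}
Let $R\ge1$. For every initial shape, every pair $e$ and every $a\in\Z$,
\begin{equation}
\label{occ}
\E\int_0^{\sigma_R}\1\{g_e=a\}\,dt\le CR,\qquad
\E\int_0^{\sigma_R}u_e(g_e)\,dt\le CR .
\end{equation}
In particular $\sigma_R<\infty$ a.s. If $\tilde X(0)=0$ and $a\ge1$, then $g_e$ reaches $a$
by time $\sigma_R$ with probability at most $CR/s_e(a)$.
\end{lm}

\begin{proof}
By \eqref{rates}, we have $\L(a-g_e)^+\ge\1\{g_e=a\}$, $\L g_e\le-2u_e(g_e)$ and
$\L s_e(g_e)\le\1\{g_e=0\}$. Up to time $\sigma_R$ the value of $g_e$ changes by at most
$CR$. Apply optional stopping to these three functions.
\end{proof}

Let $L$ be a large integer, to be fixed below. By \emph{level $j$} we mean the set of shapes
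with $L^j\le|x|<L^j+1$. Jumps have norm less than $1$, so the process cannot skip a level.
Given integers $m_e$, let $\tau_*$ be the first time at which $g_e\ge L^{m_e}$ for some $e$.
Given also an integer $M$ and $\eta>0$, call $j$ \emph{good} if
\begin{equation}
\label{good}
\sum_{L^{j-M}<a\le\min(L^{j+2},\,L^{m_e})}u_e(a)\le\eta\qquad\text{for every }e .
\end{equation}
For $j'>j$, let $q(j,j')$ be the largest probability, over initial shapes in level $j$, of
reaching level $j-1$ before level $j'$ and before time $\tau_*$.

\begin{lm}
\label{levels}
There are $L,M,\eta,c$, independent of the $m_e$, such that for all large good $j$ and all
$j'>j$,
\[
q(j,j+1)\le\tfrac13,\qquad q(j,j')\le1-cL^{j-j'} .
\]
\end{lm}

\begin{proof}
The shape lives in a space of dimension $n-1\ge3$, in which $f(x)=|x|^{-1/2}$ has Laplacian
$-c|x|^{-5/2}$. The scalar product of $x$ with the drift is $-\sum_eu_e(g_e)g_e$, and the
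node rates are $1+O(\sum_eu_e(g_e))$. So Taylor's formula gives, for large $|x|$,
\[
\L f(x)\le C|x|^{-5/2}\sum_eu_e(g_e)(1+g_e^+).
\]
Stop the process at level $j-1$, at level $j+1$ or at time $\tau_*$, whichever comes first.
For $g_e\le L^{j-M}$ use the second bound in \eqref{occ}. For larger $g_e$ use the first
bound and \eqref{good}. The expected value of $f$ at the stopping time is then at most
\[
L^{-j/2}\Bigl(1+CL^{5/2}\bigl(L^{1-j}+L^{1-M}+\eta L^3\bigr)\Bigr).
\]
Given $L$, choose $M$ and $\eta$ so that this is at most $\frac32L^{-j/2}$ for large $j$.
Then
\begin{equation}
\label{down}
q(j,j+1)\le2L^{-1/2}.
\end{equation}

For the second bound, let $\ell(x)$ be the sum of the coordinates of the shape $x$ over the
sinks, so that $|\ell(x)|\le\sqrt n|x|$. Let $Z(t)$ be the change of shape that would result
if all items arriving at pairs went to their sources, and let $J(t)$ be the number of those
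actually sent to sinks. Then $Z$ is a centered random walk, and
\begin{gather*}
\ell(\tilde X(t))=\ell(\tilde X(0))+\ell(Z(t))+J(t),\\
|\tilde X(t)|\le|\tilde X(0)|+|Z(t)|+\sqrt2\,J(t).
\end{gather*}
By Donsker's theorem there are $C_0$ and $p_0>0$, independent of $L$, such that for large
$j$ the event
\[
\sup_{t\le L^{2j}}|Z(t)|\le C_0L^j,\qquad\ell\bigl(Z(L^{2j})\bigr)\ge(2\sqrt n+1)L^j
\]
has probability at least $p_0$. Let $\tau'$ be the first time at which $\ell(\tilde X)\ge L^j$.
On this event $\tau'\le L^{2j}$. Up to $\tau'$ we also have $J\le CL^j$, and hence
$|\tilde X|\le C_1L^j$, with $C_1$ independent of $L$.

Fix $L>\max(C_1,4\sqrt n)$ with $2L^{-1/2}\le\min(\frac13,\frac{p_0}2)$. By \eqref{down}, with
probability at least $p_0/2$ level $j-1$ is not reached before $\tau'\wedge\tau_*$. After
$\tau'$, the centered walk $\ell(Z)$ gains $\sqrt nL^{j'}$ before it loses $L^j/2$ with
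probability at least $cL^{j-j'}$. Since $J$ is non-decreasing, the shape then reaches level
$j'$ before level $j-1$.
\end{proof}

\noindent
{\it Proof of Theorem~\ref{t:pairs}.}
Start from $0$. Let $E_N$ be the event that the shape visits $0$ between $\sigma_{L^N}$ and
$\sigma_{L^{N+1}}$. We show that $\P(E_N)$ decays exponentially. By the Borel--Cantelli lemma
there are then finitely many returns, which proves transience.

Let $\kappa>0$ be small, and put $\mu=\kappa^{k+2}$. Let $m_e$ be the least integer $m\ge0$
with $s_e(L^m)\ge L^{(1+\mu)N}$. By Lemma~\ref{local},
\begin{equation}
\label{ceiling}
\P(\tau_*\le\sigma_{L^{N+1}})\le CL^{-\mu N}.
\end{equation}
Among the $k+1$ intervals $(\kappa^{i+1}N,\kappa^iN]$, $1\le i\le k+1$, one contains none of
the numbers $N-m_e$. Write it as $(\kappa F,F]$, and note that $\mu N\le\kappa F$. We claim
that, for large $N$, the number $N_{\rm bad}$ of integers in $[N-F/2,N]$ that are not good
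satisfies
\begin{equation}
\label{bad}
N_{\rm bad}\le C(\kappa F+1),
\end{equation}
with $C$ independent of $\kappa$.

If $N-m_e>F$, the sum in \eqref{good} is empty for all these integers. Otherwise
$N-m_e\le\kappa F$. Since $1+u\ge2^u$ on $[0,1]$, the minimality of $m_e$ gives
\[
L^{m_e-2}\,2^{V_e(L^{m_e-2})}\le s_e(L^{m_e-1})<L^{(1+\mu)N},
\]
and so $V_e(L^{m_e-2})\le(2\kappa F+2)\log_2L$. The range of summation in \eqref{good} meets
$(L^{m_e-2},L^{m_e}]$ for at most $M+4$ values of $j$, and each $a$ belongs to at most $M+2$
such ranges. So the pair $e$ violates \eqref{good} for at most
$M+4+(M+2)V_e(L^{m_e-2})/\eta$ values of $j$. This proves \eqref{bad}.

Let $j_0<\dots<j_m$ be the good integers in $[N-F/2,N]$, and put $j_{m+1}=N+1$. By
Lemma~\ref{levels}, for a suitable constant $C_2\ge1$,
\[
q(j_i,j_{i+1})\le\frac{\rho_i}{1+\rho_i},\qquad\text{where }
\rho_i=\tfrac12\,C_2^{\,j_{i+1}-j_i-1}.
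\]
Give level $j_i$ the value $\sum_{l=i}^m\rho_1\cdots\rho_l$, where an empty product is $1$ and
an empty sum is $0$. Observe this value at successive visits to distinct levels among
$j_0,\dots,j_{m+1}$, set it to $0$ at time $\tau_*$, and stop at $j_0$ or $j_{m+1}$. The last
display shows that we obtain a supermartingale. Its value is $\rho_1\cdots\rho_m$ at level
$j_m$, and at least $1$ at level $j_0$.

On $E_N$ the process passes from level $j_m$ to level $j_0$ after time $\sigma_{L^N}$ and
before reaching level $N+1$. Hence
\[
\P(E_N,\ \tau_*>\sigma_{L^{N+1}})\le\rho_1\cdots\rho_m\le2^{-m}C_2^{N_{\rm bad}} .
\]
Here $m\ge F/2-N_{\rm bad}-2$. By \eqref{bad}, if $\kappa$ is small the right-hand side is at
most $C2^{-F/4}\le C2^{-\mu N/4}$. Together with \eqref{ceiling}, this completes the proof.
\qed

\end{document}
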